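# Estimating Dominance Norms of Automaton Signals in Streams with Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-dominance norm of a collection of signals is $\sum_x\max_j a_j(x)$. Cormode and Muthukrishnan showed how to estimate it, even under deletions, when signals arrive one value at a time. We study streams in which each item is an entire signal on $\{0,1\}^n$, described by an automaton of width $W$ that reads the bits in a common order. The automaton may carry nonnegative weights, or it may be a nondeterministic acceptor. This covers product distributions, hidden Markov models, weighted DNF terms and regular expressions.

For streams of $m$ insertions and deletions fixed in advance, and every integer $t\ge1$, we give a linear sketch that estimates the norm within $1\pm\epsilon$. Its space and expected update time are $m^{1/t}2^{O(t(\log^2n+\log W))}$, times a polynomial in $1/\epsilon$, $\log m$ and the bit length of the weights. When $n$, $W$, $1/\epsilon$ and this bit length are polylogarithmic in $m$, the cost is $2^{O(\sqrt{\log m}\log\log m)}$. To our knowledge, earlier methods that handle these signals under deletions either store all of them or take time exponential in $n$.

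## 1 Introduction

The max-dominance norm is the area under the upper envelope of many signals. It was introduced in [6], with an algorithm that has two useful features. The algorithm handles a whole range of values at once, without visiting them individually. It is also a linear sketch, so earlier items can be deleted and separate summaries can be merged.

Later work has developed these features unevenly. With insertions alone, one can estimate the size of a union of any sets that can be counted, sampled and tested for membership [13]. With deletions, small-space algorithms with fast updates rely on algebraic or low-dimensional structure. The obstacle is coordination. A deletion may expose any part of the past, so the known sketches fix one random sample of the domain in advance. Each signal must then find its own part of that sample without scanning the domain.

We show that this can be done, at a cost subpolynomial in the stream length, for all signals described by sufficiently small automata.

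### 1.1 Data Stream Model

An *automaton of width $W$* has layers $0,\dots,n$ of $W$ states each, with a source in layer $0$ and a sink in layer $n$. For each pair of states in consecutive layers and each bit, it specifies an integer weight in $[0,M]$. It defines a signal on $\{0,1\}^n$ in one of two ways.

- For a *weighted* signal, $a(x)$ is the sum, over source-to-sink paths, of the product of the weights read along $x$.
- For a *Boolean* signal, $a(x)$ is $1$ if that sum is positive, and $0$ otherwise.

The stream has at most $m$ updates and does not depend on the algorithm's random bits. Each update inserts a signal, or deletes an earlier one by repeating its description. For the signals $a_j$ currently present, counted with multiplicity, put
$$\operatorname{env}(x)=\max_j a_j(x),\qquad D=\sum_x\operatorname{env}(x).$$
A sketch is *linear* if, once its random bits are fixed, its content is the sum of one vector for each signal present.

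Logarithms are to base 2. By appending bits that must be zero, we assume $n=2^k$ with $k\ge1$. We write $H=\log^2n+\log W$.

### 1.2 Automaton Signals and Their Relevance

Several familiar quantities are instances of $D$.

- Suppose $a_j$ is a prior weight times a product distribution, Markov chain or hidden Markov model, with denominators cleared. Up to scaling, $D$ is the success probability of the best rule for identifying $j$ from a sample.
- A DNF term, multiplied by a fixed product distribution, has width 1. Then $D$ is the weighted model count of the formula.
- For Boolean signals, $D$ is the size of a union. Boxes in any dimension have constant width. Hamming balls, halfspaces with polynomially bounded integer coefficients, edit-distance balls and regular expressions have polynomial width.

### 1.3 Our Results

Our main result, Theorem 1, is a linear sketch for $D$. Apart from a factor polynomial in $1/\epsilon$ and $\log(mM)$, its space and expected update time are $m^{1/t}2^{O(tH)}$ for any integer $t\ge1$. The best choice of $t$ gives
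$$2^{O(\sqrt{H\log m}+H)}.$$
This is $m^{o(1)}$ whenever $n=2^{o(\sqrt{\log m})}$ and $W=m^{o(1)}$. The bound is quasi-polynomial in $n$, and it is not polylogarithmic in $m$.

The common sample will be the set of paths in a small random layered graph. Such a sample suits distributions that reveal information at a known rate. Our signals reveal it at different rates, which also depend on $x$. We deal with this in three steps.

1. We give each signal a next-bit predictor that does well on every interval of bits and can be restarted cheaply. This controls the variance.
2. We insert random *pads* between the bits, so that all predictors reveal information at the same rate. A moment inequality shows that signals which overlap at $x$ almost always give similar probabilities to the pads. Thus padding does not conceal their overlap.
3. A signal locates its sample points by a search that restarts its predictor a few times. An inequality from the second step bounds the number of restarts needed.

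### 1.4 Related Work

Max-stable sketches [17] and range-efficient distinct counting [15] also estimate dominance norms of explicit signals. Tirthapura and Woodruff [18] handle boxes with deletions. Their update time is sometimes quoted as polynomial in the dimension, but the dependence is exponential; see [16, Remark 1]. Linear hashing handles affine spaces and unweighted DNF terms [16].

The closest work is by Bhore, Bringmann, Chan and Wang [3]. They support deletions for general sets using linear space, and for convex bodies of constant dimension using polylogarithmic space. Even for one Boolean signal, estimating $D$ requires counting the words of a nondeterministic automaton. For this we use the approximation scheme of Arenas, Croquevielle, Jayaram and Riveros [2].

Several ingredients come from other areas. Our predictors are switching mixtures [9, 20]. The pads adapt the binary tree mechanism for private counting [4, 7], and their guarantee has the form used in Rényi differential privacy [14]. Random trellises come from coding theory [19], and related branching filters appear in similarity search [1, 5]. Sharing a point among the sets that contain it goes back to Karp, Luby and Madras [12].

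## 2 Predicting the Bits of a Signal

Let $A=8(W^2+1)^2$ and $R=(An)^2$.

**Lemma 1.** *For each signal $a$ and each $0\le c<n$ there is a rule that predicts $x_i$, for $i>c$, from $x_{c+1},\dots,x_{i-1}$. It gives each bit value probability at least $1/(2R)$. It is computed from a stored random seed in time polynomial in $n$, $W$ and $\log(mM/\delta)$.*

*For $C\subseteq\{1,\dots,n-1\}$, let $p^C$ be the distribution that draws $x_i$ by the rule for the largest $c\in C\cup\{0\}$ below $i$. Let $p=p^\emptyset$. With probability $1-\delta/2$ over the seed, every signal in the stream satisfies the following for all $x$.*

*(i) $p^C(x)\ge R^{-|C|}p(x)$ for every $C$.*

*(ii) If $S\subseteq[n]$ is a union of at most $q$ disjoint intervals, then*
$$a(x)\le R^q\prod_{i\in S}p(x_i\mid x_{<i})\sum_{x':\,x'=x\text{ off }S}a(x').$$

*Proof.* For states $s,s'$ in different layers, let $a_{s,s'}$ be the signal with source $s$ and sink $s'$. It is a function of the bits between them. For both kinds of signal, as $s'$ ranges over any intermediate layer,
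$$\max_{s'}a_{s,s'}a_{s',s''}\le a_{s,s''}\le\sum_{s'}a_{s,s'}a_{s',s''}.\tag{1}$$
For an interval $I$ of bits, define
$$P_I=2^{-|I|}+\sum_{s,s'}\frac{a_{s,s'}}{\|a_{s,s'}\|_1},$$
where $s,s'$ range over the two ends of $I$ and zero signals are omitted. The left side of (1) gives $\|a_{s,s''}\|_1\ge\|a_{s,s'}\|_1\|a_{s',s''}\|_1$. The right side then gives $P_{I\cup I'}\le P_IP_{I'}$ for adjacent intervals.

Let $S$ be the disjoint union of $I_1,\dots,I_q$. Bound $a(x)$ by the right side of (1), summing over the states at the ends of these intervals. In each term, write the factor for $I_l$ as its normalized version times its sum over all values of $x_{I_l}$. The left side of (1) then gives
$$a(x)\le\prod_lP_{I_l}(x_{I_l})\sum_{x'=x\text{ off }S}a(x').\tag{2}$$

Next we need a distribution $u_I$ that is pointwise within a factor 2 of $P_I/\|P_I\|_1$ and has computable prefix probabilities. For weighted signals, matrix products give these probabilities exactly.

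For Boolean signals we use the theorem of [2]: the number of words of a given length accepted by a nondeterministic automaton has a fully polynomial randomized approximation scheme. For each pair $s,s'$, estimate the number of completions of a prefix within $1\pm1/(8n)$, and draw the next bit in proportion to the estimates. The result is within a factor 2 of $a_{s,s'}/\|a_{s,s'}\|_1$. At most $m(n+1)^2W^22^{n+1}$ different counts can be requested. After amplification by medians, a single seed serves all of them with probability $1-\delta/2$.

Since $1\le\|P_I\|_1\le W^2+1$, we have $u_{I\cup I'}\le Au_Iu_{I'}$ and $u_I\ge 8P_I/A$.

Define a distribution $Z_I$ as follows. Break $I$ at each interior boundary independently with probability $1/n$, and draw each part $I'$ from $u_{I'}$. Prefix probabilities of $Z_I$ are computed by dynamic programming over the breaks. The event that there is no break gives $Z_I\ge u_I/e\ge P_I/A$. Conditioning on whether two adjacent intervals are separated by a break gives
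$$n^{-1}Z_IZ_{I'}\le Z_{I\cup I'}\le AZ_IZ_{I'}.\tag{3}$$
In particular, the marginal of $Z_{I\cup I'}$ on $I$ lies between $Z_I/n$ and $AZ_I$.

The rule for $c$ is the next-bit rule of $Z_{(c,n]}$. By (3) and the bounds on marginals, it gives any interval $I\subseteq(c,n]$ conditional probability at least
$$Z_I(x_I)/(An^2)\ge P_I(x_I)/R,$$
whatever the preceding bits are. With (2) this proves (ii). Taking $|I|=1$ gives the bound $1/(2R)$. We enforce that bound on bad seeds by clipping, using $1/2$ for any undefined probability.

Finally, let $I$ range over the intervals cut out by $C$. Then $p\le A^{|C|}\prod_IZ_I$ and $p^C\ge n^{-|C|}\prod_IZ_I$, which proves (i). □

In the analysis of accuracy we assume that the seed is good. Taking $S=[n]$ in (ii) and using $\|a_j\|_1\le D$ gives
$$p_j^C(x)\ge\frac{a_j(x)}{R^{|C|+1}D}.\tag{4}$$

## 3 Max-Dominance Norm via Padded Distributions

### 3.1 Padded Distributions

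Fix an integer $t\ge1$ and set
$$\sigma=(2t+1)(k+1),\qquad B=2\sigma(2k+3),\qquad w=2B+20t\lceil\log R\rceil=O(tH).$$
Let $\mathbb G=n^{-2}\mathbb Z$, and let $\varphi(z)=\varphi(0)2^{-|z|/\sigma}$ be the discrete Laplace distribution on $\mathbb G$.

List the $2n-1$ nodes of a complete binary tree with $n$ leaves in post-order, and call them *positions*. A *word* $\kappa=(x,r)$ has the bit $x_i$ at the $i$th leaf and a *pad* $r_v\in\mathbb G$ at each internal node $v$. Give each bit the mass $\mu(x_i)=1$ and each pad the mass $\mu(r_v)=\varphi(0)2^{-r_v}$. The mass of a word, or of part of one, is the product of the masses of its symbols.

**Definition 1.** Let $p$ be a distribution on $\{0,1\}^n$ with all next-bit probabilities at least $1/(2R)$. The *padded distribution* $\tilde p$ generates a word one position at a time. The *surprisal* at position $e$ is
$$h_e=\log\frac{\mu(\kappa_e)}{\tilde p(\kappa_e\mid\kappa_{<e})},$$
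and the *rounded surprisal* $\bar h_e$ is $h_e$ rounded down to $\mathbb G$.

- At the $i$th leaf, draw $x_i$ from $p(\cdot\mid x_{<i})$.
- At an internal node $v$, let $c_v$ be the sum of $\bar h_e$ over the proper descendants of $v$. Draw $z_v\sim\varphi$ independently and set $r_v=c_v+z_v$.

Surprisals add over sets of positions. Rounding changes any such sum by less than $2/n\le1$.

Let $\tau_v$ be the rounded surprisal of the whole subtree of $v$. At a leaf, $0\le\tau_v\le\log(2R)$. At an internal node, $h_v=|z_v|/\sigma-r_v$, so the pad cancels the contribution $c_v$ of the descendants:
$$|\tau_v|=|c_v+\bar h_v|\le2|z_v|.\tag{5}$$

Every prefix of the positions consists of at most $k+1$ maximal subtrees, of which at most two are leaves. We call their roots the *stack*. The center $c_v$ is the sum of the top two values $\tau$ on the stack.

For any word, $p$ determines the numbers $z_v=r_v-c_v$. The word is *calm for $p$* if, at all times, the sum of $|z_v|$ over internal nodes on the stack is at most $B$.

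**Lemma 2.** *Under $\tilde p$, and conditional on any $x$, the word is calm with a probability $\alpha\ge1/2$ that depends only on $n$ and $t$. In a calm word, every prefix has surprisal and rounded surprisal in $[-w,w]$, and every pad lies in $[-2w,2w]$.*

*Proof.* The $z_v$ are independent of each other and of $x$. Summing geometric series with ratio $\xi=2^{-1/(2\sigma n^2)}$ gives
$$\mathbb E\,2^{|z_v|/(2\sigma)}=\frac{(1+\xi)^2}{1+\xi^2}\le2.$$
So a given stack violates the bound with probability at most $2^{k+1}2^{-(2k+3)}$. There are fewer than $2^{k+1}$ stacks, and hence $\alpha\ge1/2$.

In a calm word, (5) bounds the sum of $|\tau_v|$ over any stack by $2B+2\log(2R)\le w-1$. This bounds the prefixes. It also gives $|r_v|\le|c_v|+|z_v|\le2w$. □

The next lemma is the central step. It makes no assumption that the two distributions are close. Write $\operatorname{ch}(u)=(2^u+2^{-u})/2$.

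**Lemma 3.** *Let $p,p'$ be as in Definition 1, and let $\rho(\kappa)=\tilde p(r\mid x)/\tilde p'(r\mid x)$. For an interval $I$ of positions, let $\Delta_I$ be its surprisal under $\tilde p'$ minus its surprisal under $\tilde p$.*

*(i) For every fixed family $\mathcal I$ of disjoint intervals,*
$$\sum_\kappa\sqrt{\tilde p(\kappa)\tilde p'(\kappa)}\prod_{I\in\mathcal I}\operatorname{ch}(\Delta_I/2)\le1.$$

*(ii) We have*
$$\sum_x\sqrt{p(x)p'(x)}\sum_r\tilde p(r\mid x)\,\rho(x,r)^t\le2.$$

*Proof.* (i) As $\operatorname{ch}\ge1$, we may complete $\mathcal I$ to a partition into intervals. The summand is then
$$\prod_I\frac{\tilde p(\kappa_I\mid\kappa_{<I})+\tilde p'(\kappa_I\mid\kappa_{<I})}2.$$
This is the probability of $\kappa$ when a fair coin chooses between $\tilde p$ and $\tilde p'$ on each interval. These probabilities sum to 1.

(ii) For an internal node $v$, let $\Delta_v$ be $\Delta_I$ for the interval $I$ of its proper descendants. Fix the symbols before $v$. The two laws of $r_v$ are $\phi=\varphi(\cdot-c_v)$ and $\phi'=\varphi(\cdot-c'_v)$, where $|c_v-c'_v|\le|\Delta_v|+2/n$.

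Put $\lambda=\log(\phi/\phi')$, so that $|\lambda|\le|c_v-c_v'|/\sigma$. The reflection $r_v\mapsto c_v+c_v'-r_v$ exchanges $\phi$ and $\phi'$. Hence
$$\sum_{r_v}\sqrt{\phi\phi'}\,2^{\sigma\lambda/2}=\sum_{r_v}\sqrt{\phi\phi'}\operatorname{ch}(\sigma\lambda/2)\le2^{1/n}\operatorname{ch}(\Delta_v/2).$$
At a leaf, the geometric means of the two next-bit probabilities sum to at most 1. Since $\Delta_v$ is determined before position $v$, summing out the positions from last to first yields
$$\sum_\kappa\sqrt{\tilde p\tilde p'}\;\frac{\rho^{\sigma/2}}{\prod_v\operatorname{ch}(\Delta_v/2)}\le2.$$
For each of the $k$ heights of internal nodes, part (i) gives
$$\sum_\kappa\sqrt{\tilde p\tilde p'}\prod_{v\text{ of that height}}\operatorname{ch}(\Delta_v/2)\le1.$$
The weights multiplying $\sqrt{\tilde p\tilde p'}$ in these $k+1$ inequalities have geometric mean $\rho^{\sigma/(2k+2)}=\rho^{t+1/2}$. The inequality of arithmetic and geometric means therefore gives $\sum_\kappa\sqrt{\tilde p\tilde p'}\,\rho^{t+1/2}\le2$. This is the claim, because
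$$\sqrt{\tilde p(\kappa)\tilde p'(\kappa)\rho(\kappa)}=\sqrt{p(x)p'(x)}\,\tilde p(r\mid x).\tag{6}$$
□

### 3.2 Our Result

**Theorem 1.** *In the model of Section 1.1, for every integer $t\ge1$ and all $\epsilon,\delta\in(0,1/2)$, there is a linear sketch that estimates $D$ within $1\pm\epsilon$ with probability at least $1-\delta$. Its space, query time and expected time per update are at most*
$$m^{1/t}\,2^{O(t(\log^2n+\log W))}\left(\epsilon^{-1}\log(mM/\delta)\right)^{O(1)}.$$
*The space includes random bits and scratch memory, and the implied constants are absolute.*

We first reduce the theorem to estimating the sizes of certain sets. Define the *class* of signal $j$ at $x$ as $b_j(x)=\lfloor\log(1/p_j(x))\rfloor$. It lies in $[0,n\log(2R)]$.

Fix a threshold $\theta\ge1$ and a class $b$. Signal $j$ is *active* at $x$ if $a_j(x)\ge\theta$ and $b_j(x)\le b$. It is *principal* if moreover $b_j(x)=b$. Let $V=V_{\theta,b}$ be the set of $x$ at which some signal is active and every active signal is principal.

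As $b$ varies, these sets partition $\{x:\operatorname{env}(x)\ge\theta\}$, which has at most $D/\theta$ elements. Put $\theta_{-1}=0$ and $\theta_i=(1+\epsilon/2)^i$, up to $(WM)^n$. Then
$$\frac D{1+\epsilon/2}\le\sum_{i,b}(\theta_i-\theta_{i-1})\,|V_{\theta_i,b}|\le D.$$

Let $G$ be the number of terms in this sum, and let $\zeta$ be a sufficiently small constant times $\epsilon/G$. It suffices to estimate each $|V|$ within $O(\zeta D/\theta)$ with probability $3/4$. We then take the median of $O(\log(G/\delta))$ independent copies for each term. From now on $\theta$ and $b$ are fixed.

### 3.3 Idealized Algorithm

Let $L=\lceil2^{10w}/\zeta^2\rceil$. The *trellis* has $2n$ layers of $L$ nodes, with one position between each two consecutive layers. For each position, each pair of nodes on its two sides, and each symbol $\xi$, we include an edge labeled $\xi$ independently with probability $\mu(\xi)/L$. The symbols are the bits at leaf positions and the pads in $[-2w,2w]$ elsewhere. We store the trellis explicitly.

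Each path through all the layers spells a word. A word $\kappa$ with pads in range is spelled by $L\mu(\kappa)$ paths in expectation.

We also need a conditional count. Suppose a fixed path $P$ is present, and let $S$ be a set of positions forming $q$ maximal runs. Sharing the edges of $P$ on $S$ fixes $|S|+q$ nodes. So the expected number of paths that spell $\kappa$ and share exactly those edges with $P$ is at most
$$L^{1-q}\mu(\kappa_{\bar S}),\tag{7}$$
where $\bar S$ denotes the remaining positions. It is zero unless $\kappa$ agrees with $P$ on $S$. The same bound holds for partial paths over a fixed interval. There are at most $(2n)^{2q}\le R^q$ sets with $q$ runs.

Put $y_j(\kappa)=\tilde p_j(r\mid x)/\mu(\kappa)$. If $j$ is principal at $x$ and $\kappa$ is calm for $p_j$, we say that $j$ *owns* $\kappa$. The surprisal of $\kappa$ is $-\log(p_j(x)y_j(\kappa))$, so Lemma 2 shows that an owner satisfies
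$$2^{b-w}\le y_j(\kappa)\le2^{b+w+1}.\tag{8}$$

Let $N(x)$ be the set of principal signals at $x$. Define the *ideal score* and its estimator by
$$f(\kappa)=\frac{\mathbf 1[x\in V]}{|N(x)|}\sum_{j\text{ owns }\kappa}y_j(\kappa),\qquad X_f=\frac1L\sum_{\text{paths}}f(\kappa),$$
where $f=0$ if $x\notin V$.

**Lemma 4.** *$\mathbb EX_f=\alpha|V|$ and $\operatorname{Var}X_f\le(\zeta D/\theta)^2$.*

*Proof.* By Lemma 2, calm words have pads in range, and $\sum_r\mu(\kappa)f(\kappa)=\alpha$ for each $x\in V$. This gives the mean.

Fix a set $S$ with $q\ge1$ runs, and fix the symbols on it. We claim that
$$\sum_{\kappa_{\bar S}}\mu(\kappa_{\bar S})f(\kappa)\le(2^{2w}R)^qD/\theta.\tag{9}$$
Let $S'$ index the bits in $S$. It is a union of at most $q$ intervals. If $j$ owns $\kappa$, every run of $S$ has surprisal at least $-2w$. Therefore
$$\mu(\kappa_{\bar S})y_j(\kappa)=\frac{\tilde p_j(r\mid x)}{\mu(\kappa_S)}\le2^{2wq}\,\frac{\prod_{v\notin S}\tilde p_j(r_v\mid\kappa_{<v})}{\prod_{i\in S'}p_j(x_i\mid x_{<i})}.$$
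For fixed $x$ and $j$, the numerator sums to at most 1 over the pads outside $S$. Since $a_j(x)\ge\theta$, Lemma 1(ii) bounds the reciprocal of the denominator by
$$\frac{R^q}\theta\sum_{x'=x\text{ off }S'}\operatorname{env}(x').$$
Averaging over $j\in N(x)$ and summing over the bits outside $S'$ proves (9).

Paths with no common edge are independent. Thus (7) and (9) give
$$\operatorname{Var}X_f\le\mathbb EX_f\cdot\frac D\theta\sum_{q\ge1}\left(\frac{2^{2w}R^2}L\right)^q\le\left(\frac{\zeta D}\theta\right)^2.\qquad\square$$

Three difficulties remain.

1. **Which paths should a signal update?** The ideal score needs every active signal to report at every owned path, but a signal does not know who the owners are.
2. **How are the scores stored?** There are exponentially many paths.
3. **How does a signal find its paths?** It cannot examine them all.

### 3.4 Our Algorithm

Set
$$J=\left\lceil\frac{12\log(m/\zeta)}w\right\rceil,\qquad\Gamma=m^2R^{3J},$$
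and let $K$ be the least power of two that is at least $(2\Gamma/\zeta)^{1/t}$. Since $w\ge20t\log R$,
$$R^J\le R(m/\zeta)^{1/t},\qquad K\le4R^3(m/\zeta)^{6/t}.\tag{10}$$

A set $C$ of *cuts* between positions divides a word into *segments*. Let $p_j^C$ be the predictor of Lemma 1 that forgets the earlier bits at each cut, and put $y_j^C=\tilde p_j^C(r\mid x)/\mu(\kappa)$. The stack is kept across cuts. The law of each symbol depends only on the cuts that precede it.

**Definition 2.** Signal $j$ *sees* $\kappa=(x,r)$ if it is active at $x$ and there is a set $C$ of fewer than $J$ cuts, called a *witness*, such that:

- **(W1)** every proper prefix of every segment has rounded surprisal in $[-4w,4w]$ under $\tilde p_j^C$;
- **(W2)** $y_j^C(\kappa)\ge2^{b-w}/K$.

By Lemma 2 and (8), an owner sees its word with the witness $C=\emptyset$.

**Invariant.** Each trellis path has three implicit counters. The counter $g_1$ counts the non-principal signals that see its word, and $g_2$ counts the principal ones. The counter $g_3$ is the sum of $y_j$ over its owners.

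**Update Procedure.** List the paths whose words the signal sees, and add or subtract its contributions.

**Output.** Define the *score* $F=g_3/g_2$ if $g_1=0<g_2$, and $F=0$ otherwise. Estimate $X_F=L^{-1}\sum_{\text{paths}}F$ and divide by $\alpha$.

**Lemma 5.** *We have $f\le F\le2^{b+w+1}$ and $\mathbb E(X_F-X_f)\le2\zeta D/\theta$. The expected number of paths with a nonzero counter is at most $2LK^22^{w-b}D/\theta$.*

*Proof.* Consider all indices $\ell=(j,C)$ with $|C|\le J$, and write $p_\ell=p_j^C$ and $y_\ell=y_j^C$. There are at most $m^2R^J$ ordered pairs $(\ell,\ell')$. For each pair we consider only those $x$ at which both signals are at least $\theta$. For such $x$, (4) gives
$$1\le R^{J+1}\frac D\theta\sqrt{p_\ell(x)p_{\ell'}(x)}.\tag{11}$$
Give the triple $(\ell,\ell',\kappa)$ the weight $\mu(\kappa)y_\ell(\kappa)=\tilde p_\ell(r\mid x)$. We bound the total weight of two types of triple.

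*Type 1: $y_\ell>Ky_{\ell'}$.* By (11) and Lemma 3(ii), the total weight is at most
$$2\Gamma K^{-t}D/\theta\le\zeta D/\theta.$$

*Type 2: $y_\ell\le Ky_{\ell'}$, the index $\ell'$ has exactly $J$ cuts, and $|\Delta_I|\ge w$ on each of its first $J$ segments.* Here $\rho\le K$, and $\operatorname{ch}(\Delta_I/2)\ge2^{w/2-1}$ on those segments. By (11), (6) and Lemma 3(i), the total weight is at most $D/\theta$ times
$$\Gamma\sqrt K\,2^{-J(w/2-1)}\le2m^3\zeta^{-1/2}\left(2R^{9/2}2^{-w/2}\right)^J\le2m^3\zeta^{-1/2}2^{-Jw/4}\le\zeta.$$
We used $K\le4\Gamma/\zeta$, then $2R^{9/2}\le R^5\le2^{w/4}$, and finally the choice of $J$.

Now compare the scores. All owners see their word, so $f\le F\le y_j$, where $j$ is the owner with the largest $y_j$. Both scores vanish if there is no owner. With (8), this gives the first claim.

If $F\ne f$, some active signal $j'$ fails to see $\kappa$. Construct cuts for $j'$ greedily. Cut as soon as the rounded surprisal of the current segment leaves $[-4w,4w]$, and stop at the end of the word or after $J$ cuts. Call the resulting set $C$, and put $\ell=(j,\emptyset)$ and $\ell'=(j',C)$.

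- If $|C|<J$, then (W1) holds, so (W2) fails. By (8) the triple has type 1.
- If $|C|=J$, each of the first $J$ segments has surprisal at least $3w$ in absolute value under $\ell'$, and at most $2w$ under $\ell$. The triple has type 1 or type 2.

Hence $\mathbb E(X_F-X_f)\le\sum_\kappa\mu(\kappa)(F-f)\le2\zeta D/\theta$.

For the last claim, choose for each $x$ with $\operatorname{env}(x)\ge\theta$ one index $\ell_0$ whose signal is at least $\theta$ at $x$. With $\ell$ ranging over all such indices,
$$\max_\ell y_\ell\le Ky_{\ell_0}+\sum_\ell y_\ell\,\mathbf 1[y_\ell>Ky_{\ell_0}].$$
Summing against $\mu$ gives at most $(K+\zeta)D/\theta$. By (W2), every seen word has $\max_\ell y_\ell\ge2^{b-w}/K$. So the seen words have total mass at most $2K^22^{w-b}D/\theta$. □

### 3.5 Space Requirement

We use a standard linear sketch. Let $g$ be an integer vector whose length and entries are bounded by $U$. Let $\Phi$ be an efficiently computable map from integers to $[0,1]$ with $\Phi(0)=0$. Then $\sum_i\Phi(g_i)$ can be estimated within $\eta\|g\|_0$ with probability $0.99$, in space and time polynomial in $1/\eta$ and $\log U$. One multiplies an estimate of $\|g\|_0$ [11] by the average of $\Phi$ over $O(\eta^{-2})$ nearly uniform samples of nonzero entries [8, 10].

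**Lemma 6.** *A linear sketch of size polynomial in $L$, $K$ and $\log m$ estimates $|V|$ within $O(\zeta D/\theta)$ with probability at least $3/4$.*

*Proof.* Put $\eta=\zeta/(K^22^{2w})$. Round each contribution to $g_3$ to a multiple of $\eta2^{b+w+1}$ by a fixed rule, and pack the three counters of a path into one integer. A path is named by $O(n\log L)$ bits. Apply the standard sketch to this vector, with $\Phi$ the score divided by $2^{b+w+1}$.

By Lemma 5 and Markov's inequality, with probability $0.9$ at most $20LK^22^{w-b}D/\theta$ entries are nonzero. In that case rounding and sketching together change $X_F$ by $O(\zeta D/\theta)$. With probability $0.9$ we have $X_F-X_f\le20\zeta D/\theta$. By Lemma 4, with probability $0.99$ the value $X_f$ is within $10\zeta D/\theta$ of $\alpha|V|$.

We round the edge probabilities down to $O(\log L)$ bits, so that the law of the trellis changes by at most $0.01$ in total variation. The failure probabilities then sum to at most $0.23$. Finally, we compute $\alpha$ within $\zeta$ by dynamic programming over the values $|z_v|\le B$ on the stack, which have $2^{O(w)}$ combinations. □

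### 3.6 Per Item Processing Time

**Lemma 7.** *The paths whose words a given signal sees can be listed in space and expected time polynomial in $L$, $K$, $R^J$ and $\log(mM/\delta)$.*

*Proof.* We try each of the at most $R^J$ possible witnesses $C$. Suppose $C$ is a witness for $\kappa$. Activity and Lemma 1(i) give $p^C(x)\ge R^{-J}2^{-b-1}$. By (W2), the rounded surprisal of the whole word is then at most
$$\omega=J\log R+\log K+w+1.$$

Call a path a *candidate* if it satisfies this bound and (W1). Its word has $\mu(\kappa)\le2^{\omega+1}\tilde p^C(\kappa)$. So the expected number of candidates is at most $L2^{\omega+1}$. We list the candidates, test Definition 2 on each, and report a path only for its lexicographically first witness.

A *configuration* at a cut consists of a trellis node and the values $\tau_v$ on the stack. Because the predictor restarts at the cut, the configuration determines all later conditional probabilities. Pads lie in $[-2w,2w]$, so (5) and induction give $|\tau_v|\le8^hw$ at height $h$. Hence there are at most $L(3n^5w)^{k+1}=L2^{O(w)}$ configurations at each cut.

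A *search* from a configuration explores the next segment depth first. It extends only *admissible* partial paths, meaning those whose prefixes all have rounded surprisal in $[-4w,4w]$.

We claim that a search has expected cost polynomial in $L$ and $\log(mM/\delta)$, even conditional on the presence of a fixed path $P$. Consider admissible partial paths of one length that share with $P$ a set $S$ of $q$ runs. The other positions form at most $q+1$ runs, each of surprisal at most $9w$. Therefore
$$\mu(\kappa_{\bar S})\le2^{9w(q+1)}\prod_{e\in\bar S}\tilde p^C(\kappa_e\mid\kappa_{<e}),$$
and the product sums to at most 1 over $\kappa_{\bar S}$. By (7), the expected number of admissible partial paths of that length is at most
$$L2^{9w}\sum_{q\ge0}\left(R2^{9w}/L\right)^q\le2L2^{9w}.$$
Each has at most $L(4wn^2+1)$ extensions. This proves the claim. The term $q=0$ also covers the case without conditioning.

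Call a final configuration *live* if its total is at most $\omega$. Working backwards, call a configuration live if its search reaches a live configuration at the end of the segment. This takes one search per configuration, and we store only the marks.

Then list the candidates recursively. Search from each live initial configuration, and recurse whenever a segment ends in a live configuration. Every search in this recursion lies on some candidate, and each candidate is charged at most $J$ searches. The starting configurations of those searches are determined by the candidate. So the claim bounds the expected total cost by $JL2^{\omega+1}$ times a polynomial.

The memory holds only the marks and the current path. Rounding the edge probabilities down can only reduce the expected counts used above. □

**Proof of Theorem 1.** Once the random bits are fixed, the contribution of a signal is determined by its description. The sketch is therefore linear. Its accuracy follows from Lemma 1, Lemma 6 and the reduction in Section 3.2.

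By Lemmas 6 and 7, the bounds (10), and $w=O(tH)$, all costs are at most
$$m^{O(1/t)}2^{O(tH)}\left(\epsilon^{-1}\log(mM/\delta)\right)^{O(1)}.$$
Replacing $t$ by a suitable constant multiple completes the proof. □

## 4 Hardness of Other Dominances

Min-dominance, $\sum_x\min_ja_j(x)$, already needs linear space for explicit signals [6]. For automaton signals there is also an elementary obstacle in time.

A clause is a Boolean signal of width 2, and the min-dominance of a set of clauses is nonzero exactly when they are jointly satisfiable. So an approximation within any factor, with the update and query times of Theorem 1, would decide 3-SAT in randomized quasi-polynomial time. This holds even with unlimited space and no deletions.

## 5 Conclusion

We have shown that the upper envelope of $m$ automaton signals can be measured under insertions and deletions in $m^{o(1)}$ space and expected update time. This holds when the automata read the bits in a common order, $\log^2n+\log W=o(\log m)$, and $1/\epsilon$ and $\log(M/\delta)$ are $m^{o(1)}$.

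We have not obtained a cost polynomial in $n$, $W$ and $\log m$. The loss comes from the scale of the pads: more noise makes overlapping signals agree more closely, but it requires a wider trellis. We also do not know how to treat signals that read the bits in different orders. Lemmas 2 and 3 use no automaton structure, and they may help in coordinating samples from other sequential models.
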